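# Single Video Thresholds Bound the Storage Cost of Jointly Coded Video-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content placement for video-on-demand decouples into single video problems when every video is coded on its own. We ask whether a single video analysis survives when caches may store functions of several videos. There are $n$ caches and $M$ arbitrarily long videos, each peer reads at most $L$ caches, and download bandwidth is unconstrained. Suppose the videos have independent audiences whose laws are invariant under relabeling the caches, and $M\ge 3n^L(L\ln n)^2$. Then, within a factor $O(\log L)$, the expected storage needed for zero server load is a sum of one term per video. That term is the reciprocal of the density at which a random set of caches is likely to contain all the connections of some viewer. For uniformly random connections, a video with $r$ viewers costs $\min\{r^{1/L},n/L\}$ within absolute constants, and $(1+o(1))r^{1/L}$ if $L\to\infty$ and $r^{1/L}=o(n/L)$. Over all topologies with exactly $L$ connections per peer, the largest storage factor lost by coding videos separately is $\Theta((n/L)^{1-1/L})$, with absolute constants. The codes come from enveloping algebras of nilpotent Lie algebras.

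## I. Introduction

In a cache-assisted video-on-demand (VoD) system, each peer connects to a few caches and asks for one video. A central server supplies whatever those caches cannot. Yang and Hajek [1] compared whole and fractional storage, with fixed and adaptive placement, on random topologies. Their method is to analyze one video at a time and then add up the results. Their benchmark is adaptive fractional placement, in which each video has its own maximum-distance-separable (MDS) code.

The decoupling in [1] is automatic, because no stored symbol depends on two videos. If this restriction is lifted, the storage used by one video is no longer even defined. We ask whether the storage of the whole system is nevertheless a sum of single video costs, and what those costs are.

Call the family of connection sets of a video's viewers its *audience* $G$. Let $p_c(G)$ be the density at which a random set of caches contains a member of $G$ with probability $1/2$. We consider $n$ caches, $M$ arbitrarily long videos, at most $L\ge2$ connections per peer, and no download constraint. The results are the following.

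1. **Arbitrary audiences.** Suppose the audiences are independent, their laws are invariant under relabeling the caches, and $M\ge M_0=3n^L(L\ln n)^2$. Then the expected storage needed to serve every peer is between $1/2$ and $O(\log L)$ times $\sum_m E[1/p_c(G_m)]$ (Proposition V.2). The audiences may have any shapes, and different videos may have different shapes.

2. **Uniform connections.** In the topology of [1], with $r_m$ viewers for video $m$ and $M\ge M_0$, this storage is between $0.3$ and $9$ times $\sum_m\min\{r_m^{1/L},n/L\}$. It is $(1+o(1))\sum_m r_m^{1/L}$ if $L\to\infty$ and $\max_m r_m^{1/L}=o(n/L)$ (Proposition V.3).

3. **The price of separate coding.** On every topology with exactly $L$ connections per peer, adaptive fractional placement matches any joint code, peer by peer, using at most $2(n/L)^{1-1/L}$ times its total storage. Random topologies attain this factor up to an absolute constant (Propositions VI.1 and VI.2).

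Section II reviews earlier work and Section III gives the model. Section IV defines the single video quantities and proves an additive lower bound. Section V constructs the joint placement and evaluates it. Section VI compares joint with separate placement, and Section VII lists what remains open.

## II. Related Work

Placement with one MDS code per file is studied in [1] and by Shanmugam et al. [2]. For a single file, Naor and Roth [3] showed that the optimal storage is given asymptotically by a covering linear program. Sahraei and Gastpar [4] posed the storage problem for several files on a hypergraph, which is the problem considered here. They studied graphs with several files and hypergraphs with one file. Li and Sun [5] determined the three highest symbol rates possible on graphs, using codes that mix files. Our interest is in large systems, where the gain from mixing files is unbounded.

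Our lower bound combines two known ideas. One is the random sampling of code symbols that Katz and Trevisan [6] used for locally decodable codes. The other is the successive conditioning, based on Han's inequality, used for symmetrical multilevel diversity coding [7], [8].

The closest antecedent of our construction is the coded caching scheme of Maddah-Ali and Niesen [9]. When $L=2$, one of a peer's caches can act as the user memory in that scheme and the other as the broadcast message, which already yields a square-root law. Cadambe and Jafar [10] used spaces of monomials to align interference; our monomials do not commute. Evaluating a Hilbert series at a real point is a device familiar from Golod and Shafarevich [11]. What is new here is a construction that handles audiences of arbitrary shape and whose constants do not grow with $L$.

The single video program that governs the construction is Talagrand's fractional expectation threshold [12]. Frankston, Kahn, Narayanan and Park [13] proved that it approximates $p_c$. I know of no earlier result identifying either threshold with the cost of jointly coded storage.

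## III. Model and Assumptions

### A. Problem Formulation

Throughout, $2\le L\le n$. We use the following notation.

- $[n]$: the set of caches.
- $[M]$: the set of videos, each requested at least once.
- $N_u\subseteq[n]$: the caches connected to peer $u$, with $1\le|N_u|\le L$.
- $U_m$: the peers requesting video $m$, and $r_m=|U_m|$.
- $G_m=\{N_u:u\in U_m\}$: the audience of video $m$.
- $t=L\ln n$ and $M_0=3n^Lt^2$.

The demand is *symmetric* if $G_1,\dots,G_M$ are independent and the law of each is invariant under all permutations of $[n]$. The laws need not be equal.

The system has *uniform connections* if the numbers $r_m$ are given and the sets $N_u$ are independent uniform $L$-subsets of $[n]$. This is a special case of symmetric demand. It is the model of [1] conditioned on the request counts, so any popularity distribution is allowed.

### B. Separate and Joint Storage Methods

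A *separate placement* is an adaptive fractional placement in the sense of [1]. Cache $h$ holds a fraction $W_{hm}\in[0,1]$ of video $m$, and a peer $u\in U_m$ receives $\min\{1,\sum_{h\in N_u}W_{hm}\}$. The least total storage that serves every peer in full is

$$S_{\rm sep}=\sum_m\tau^*(G_m),$$

where $\tau^*$ is the fractional vertex cover number.

For joint placement, the videos $X_1,\dots,X_M$ are independent and uniform on a common finite alphabet, which may be as large as we wish. Entropy is normalized so that $H(X_m)=1$. A *joint placement* stores an arbitrary function $Y_h$ of all the videos in cache $h$. Its total storage is $S=\sum_hH(Y_h)$.

Write $Y_A=(Y_h)_{h\in A}$. A peer $u\in U_m$ receives $y_u=I(X_m;Y_{N_u})$, so the server must send it at least $1-y_u$. Let $S_{\rm joint}$ be the infimum of $S$ over placements with $y_u=1$ for every peer. Both kinds of placement may depend on the topology and the requests.

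Unlike [1], we let a peer download more than the playback rate. Our codes need at most one stream at the playback rate from each connected cache. Some such relaxation is necessary for joint coding to help. To see this, suppose the messages $D_{hu}$ sent to each peer $u\in U_m$ have entropies summing to at most one and determine $X_m$. They are then functions of $X_m$ alone. Hence $W_{hm}=H(D_{hu}:u\in U_m)$ is a separate placement that serves every peer and satisfies $\sum_mW_{hm}\le H(Y_h)$.

## IV. Single Video Analysis

### A. Thresholds of an Audience

Let $A_\alpha$ contain each cache independently with probability $\alpha$. The *threshold* $p_c(G)$ is the value of $\alpha$ at which $A_\alpha$ contains a member of $G$ with probability $1/2$.

A *cover* of $G$ assigns a weight $g(J)\in[0,1]$ to each set $J\subseteq[n]$ with $1\le|J|\le L$, so that

$$\sum_{J\subseteq T}g(J)\ge1\qquad\text{for all }T\in G.$$

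A cover supported on singletons is exactly a separate placement of one video that serves all its viewers. A general cover may also assign part of the video to a group of caches.

The *fractional expectation threshold* $q_f(G)$ is the largest $q$ for which some cover satisfies

$$\sum_Jg(J)\,q^{|J|}\le\tfrac12. \tag{1}$$

This agrees with the definition in [12], [13]. Weights above one and sets larger than $L$ are never needed, and a weight on the empty set can be removed by dividing the other weights by $1-g(\emptyset)$. Every cover has total weight at least one, and weight one on each singleton is a cover. Therefore $1/(2n)\le q_f(G)<1$.

We use Theorem 1.1 of [13] in the following form. There is an absolute constant $K_0$ such that, for every nonempty family $G$ of nonempty sets of size at most $L$,

$$q_f(G)\le p_c(G)\le K_0\,q_f(G)\log L. \tag{2}$$

### B. An Additive Lower Bound

The next result also holds for *fixed-size sampling*, in which $\alpha n$ is an integer and $A_\alpha$ is a uniform set of that size. The same kind of sampling must be used for all videos.

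**Proposition IV.1.** *For every joint placement and all $\alpha_1,\dots,\alpha_M\in(0,1]$,*

$$S\ge\sum_m\frac{E\,I(X_m;Y_{A_{\alpha_m}})}{\alpha_m}, \tag{3}$$

*where the expectation is over the sampled set. In particular, for every topology and demand,*

$$S_{\rm joint}\ge\frac12\sum_m\frac1{p_c(G_m)}.$$

**Proof.** Order the videos so that $\alpha_1\le\dots\le\alpha_M$. For $0\le m\le M$, let

$$F_m(\alpha)=\alpha^{-1}E\,H(Y_{A_\alpha}\mid X_1,\dots,X_m).$$

By the chain rule,

$$F_m(\alpha)=\sum_{h}E\big[H(Y_h\mid Y_{A_\alpha\cap[h-1]},X_1,\dots,X_m)\ \big|\ h\in A_\alpha\big].$$

Under either kind of sampling, the set $A_\alpha$ conditioned to contain $h$ is stochastically increasing in $\alpha$. Thus $F_m$ is nonincreasing, and $0\le F_m\le S$. Since the videos are independent,

$$F_{m-1}(\alpha_m)-F_m(\alpha_m)=\frac{E\,I(X_m;Y_{A_{\alpha_m}}\mid X_1,\dots,X_{m-1})}{\alpha_m}\ge\frac{E\,I(X_m;Y_{A_{\alpha_m}})}{\alpha_m}.$$

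Summing over $m$ and using $F_m(\alpha_m)\ge F_m(\alpha_{m+1})$ gives (3).

If every peer is served, then $I(X_m;Y_A)=1$ whenever $A$ contains a member of $G_m$. Taking $\alpha_m=p_c(G_m)$ gives the second claim. ∎

## V. Multiple Video Placement Policy

This section turns covers of the individual audiences into one joint placement. We first treat an arbitrary fixed topology, then symmetric demand, and finally uniform connections.

### A. General Algorithm for Joint Placement

The idea is easiest to see for $L=2$. Treat the catalog as a linear functional on an algebra $R$. Give cache $h$ an element $a_h$, and let it store the functional on the right ideal $a_hR$. Suppose that, whenever a viewer of video $m$ is connected to $h$ and $h'$,

$$a_ha_{h'}-a_{h'}a_h=\pm z_m .$$

That viewer then knows the functional on $z_mR$, so video $m$ can be written there. We will make the elements $z_m$ central and the ideals $a_hR$ small. Larger groups of caches use iterated commutators.

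Given a cover $g_m$ of each audience, define the loads

$$\mu_j=\max_{|J|=j}\sum_mg_m(J),\qquad \ell_j=\frac{n^j\mu_j}{(j-1)!\,M},\qquad 1\le j\le L. \tag{4}$$

Algorithm 1 takes the covers, positive numbers $c,x_1,\dots,x_L$, large integers $b$ and $Q$, and a sufficiently large finite field $\mathbb F$.

---

**Algorithm 1: Commutator placement**

1. Put $\varepsilon=(c/(Mb))^{1/L}$. For each $j\le L$, give every cache its own $k_j=\lceil x_j/(n\varepsilon^{L-j+1})\rceil$ letters of *type* $j$ and degree $L-j+1$. Let $\mathcal A=\bigoplus_{d\ge1}\mathcal A_d$ be the free associative $\mathbb F$-algebra without unit on all the letters.

2. For $|J|=j$, a *$J$-word* is a word $a_1\cdots a_j$ with one letter from each cache of $J$. Its first letter has type $j$ and belongs to the smallest cache of $J$. Its other letters have type $L$. Its *bracket* is $[\cdots[[a_1,a_2],a_3],\dots,a_j]\in\mathcal A_L$, which means $a_1$ when $j=1$.

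3. Let $Z=Z_1\oplus\dots\oplus Z_M$, with $Z_m=\mathbb F^b$. For each $J$, choose $\lceil b\,g_m(J)\rceil$ vectors in $Z_m$, so that any $b$ of all the vectors chosen in $Z_m$ form a basis. Choose a linear map $\varphi:\mathcal A_L\to Z$ such that every vector chosen for $J$ is the image of the bracket of a $J$-word.

4. Make $\mathcal A\oplus Z$ a Lie algebra, with the commutator on $\mathcal A$ and with $Z$ central of degree $L$. Let $\mathfrak g$ be its quotient by $\mathcal A_{>L}+\{a-\varphi(a):a\in\mathcal A_L\}$. Let $R=\bigoplus_{d\ge0}R_d$ be the universal enveloping algebra of $\mathfrak g$.

5. Fix an ordered homogeneous basis of $\mathfrak g$ that contains a basis of each $Z_m$. Let $V$ be the direct sum, over $d$, of $M!\lfloor Q\varepsilon^d\rfloor$ copies of $R_d$, with the copies of the ordered monomials as its basis. If a monomial has factors from exactly $s\ge1$ of the spaces $Z_m$, divide its copies equally among those $s$ videos.

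6. Define a linear functional $\xi$ on $V$. Its values on the basis vectors given to video $m$ are the symbols of that video, and it is zero on unassigned basis vectors. Let $I_h=\sum_a aR$, summed over the letters $a$ of cache $h$. Cache $h$ stores the restriction of $\xi$ to the subspace $V_h\subseteq V$ formed by the copies of $I_h\cap R_d$.

---

**Proposition V.1.** *Fix any topology, demand and covers. Let $c>0$ and $x_1,\dots,x_L\ge0$ satisfy*

$$x_j\,x_L^{\,j-1}\ge c\,\ell_j\qquad(1\le j\le L). \tag{5}$$

*For every $\eta>0$, there is a linear joint placement that serves every peer and in which each cache stores at most*

$$\frac Mn\cdot\frac{x_1+\dots+x_L}{1-e^{-c}}+\eta. \tag{6}$$

**Proof.** After increasing the $x_j$ slightly, we may assume that they are positive and that (5) is strict. Take $b$ large, so that in particular $\varepsilon<1$.

*Step 3 is possible.* The vectors can be taken to be columns of a Vandermonde matrix. For $|J|=j$, the number of $J$-words is

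$$(j-1)!\,k_jk_L^{j-1}\ge\frac{(j-1)!\,M\,x_jx_L^{j-1}}{c\,n^j}\;b .$$

The coefficient of $b$ exceeds $\mu_j$. For large $b$, the number of $J$-words is therefore at least $b\mu_j+M$, which bounds the number of vectors chosen for $J$.

The bracket of $a_1\cdots a_j$ is a signed sum of rearrangements of that word. By induction on $j$, the only term beginning with $a_1$ is the word itself, with coefficient one. Any rearrangement that is a $J$-word must begin with $a_1$. So each bracket contains its own $J$-word and no other word of the kind defined in step 2. The brackets are therefore linearly independent, and $\varphi$ can be prescribed freely on them.

*Steps 4 and 5 are well defined.* The subspace in step 4 is a homogeneous Lie ideal, because $[\mathcal A,\mathcal A_{\ge L}]\subseteq\mathcal A_{>L}$. It meets $Z$ only in zero. Thus $\mathfrak g$ is finite dimensional and graded in degrees $1,\dots,L$, and its part of degree $L$ is the central subspace $Z$.

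The Poincaré–Birkhoff–Witt theorem [14, Ch. V] states that, over any field, the ordered monomials in an ordered basis of a Lie algebra form a basis of its enveloping algebra. This gives the basis in step 5. Only finitely many degrees occur in $V$, so $V$ is finite dimensional. The spaces $Z_m$ have equal dimension and degree, so every video receives the same number $B$ of basis vectors.

*Every peer decodes.* Let $u\in U_m$ and $J\subseteq N_u$. In $R$, the bracket of a $J$-word equals its image under $\varphi$. It also expands into a signed sum of products, each beginning with a letter of a cache in $N_u$. Hence every vector chosen for $J$ lies in the right ideal $\sum_{h\in N_u}I_h$.

Since $g_m$ is a cover, at least $b$ vectors of $Z_m$ were chosen for subsets of $N_u$, and they span $Z_m$. It follows that

$$Z_mR\subseteq\sum_{h\in N_u}I_h .$$

All these ideals are homogeneous, so the inclusion holds in each degree. Because $Z_m$ is central, every monomial with a factor from $Z_m$ lies in $Z_mR$.

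Thus each basis vector $v$ given to video $m$ can be written as $v=\sum_{h\in N_u}v_h$ with $v_h\in V_h$. The peer recovers the symbol $\xi(v)$ by adding the symbols $\xi(v_h)$, one from each of its caches.

*Storage.* By the monomial basis,

$$\Phi:=\sum_d\varepsilon^d\dim R_d=\prod_{i=1}^L(1-\varepsilon^i)^{-\dim\mathfrak g_i}<\infty .$$

The monomials with no factor from $Z$ contribute $(1-\varepsilon^L)^{Mb}\Phi\le e^{-c}\Phi$ to this sum. By dominated convergence,

$$\lim_{Q\to\infty}\frac{MB}{M!\,Q}\ge(1-e^{-c})\,\Phi .$$

On the other hand, $\dim(I_h\cap R_d)\le\sum_a\dim R_{d-\deg a}$, where $a$ ranges over the letters of cache $h$. Hence

$$\frac{\dim V_h}{M!\,Q}\le\Phi\sum_jk_j\varepsilon^{L-j+1}\le\Phi\Big(\frac{x_1+\dots+x_L}{n}+L\varepsilon\Big).$$

Cache $h$ stores at most $\dim V_h/B$ videos, and $\Phi$ cancels in this ratio. Choosing $b$ large and then $Q$ large gives (6). ∎

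### B. Symmetric Demand

We will repeatedly use the following fact. If each of $D_1,\dots,D_N$ is a sum of independent $[0,1]$-valued variables and has mean at most $a$, then

$$E\max_iD_i\le\ln\sum_iEe^{D_i}\le2a+\ln N. \tag{7}$$

This follows from Jensen's inequality and $Ee^{D_i}\le e^{(e-1)a}$. We also use

$$\frac{n^j}{n(n-1)\cdots(n-j+1)}\le\frac{j^j}{j!}\le e^{j-1}\qquad(1\le j\le n). \tag{8}$$

In the next two proofs, videos are divided into at most $3t$ classes, and Algorithm 1 is applied to each class. For a nonempty class of $M'$ videos, put $z=n(t/M')^{1/L}$. By concavity,

$$\sum_{\rm classes}M'z\le n\,(3t^2)^{1/L}M^{1-1/L}=M\,(M_0/M)^{1/L}. \tag{9}$$

**Proposition V.2.** *Under symmetric demand,*

$$E\,S_{\rm joint}\le18\sum_mE\frac1{q_f(G_m)}+8M\Big(\frac{M_0}{M}\Big)^{1/L}. \tag{10}$$

*Consequently, if $M\ge M_0$,*

$$\frac12\sum_mE\frac1{p_c(G_m)}\le E\,S_{\rm joint}\le26\sum_mE\frac1{q_f(G_m)}\le26K_0\log L\sum_mE\frac1{p_c(G_m)}. \tag{11}$$

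*The upper bounds remain valid if all caches must have the same capacity.*

**Proof.** Condition on the isomorphism types of the audiences. Each $G_m$ is then distributed as the image of a fixed family under a uniform permutation, independently over $m$. Fix an optimal cover of that family in (1), and let $g_m$ be its image under the same permutation.

For each $q=2^{-i}$, form the class of videos with $q\le q_f(G_m)<2q$. There are at most $2+\log_2n\le3t$ nonempty classes. We claim that a class of size $M'$ can be served with expected total storage at most

$$M'(9/q+8z). \tag{12}$$

If $M'<t$, then $z>n$, and it suffices to store the whole class in every cache. So assume $M'\ge t$.

Let $v_j$ be the average over the class of $\sum_{|J|=j}g_m(J)$. By (1), $\sum_jv_jq^j\le1/2$. For a fixed $j$-set $J$, the sum of $g_m(J)$ over the class has independent terms in $[0,1]$ and has mean $M'v_j/\binom nj$. By (7), (8) and $j\le2^{j-1}$, the loads (4) of the class satisfy

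$$E\ell_j\le2(2e)^{j-1}v_j+\frac{n^jt}{(j-1)!\,M'} .$$

Put $x=2e/q+z$. Since $t/M'\le1$, we have $n^j(t/M')z^{1-j}=n(t/M')^{(L-j+1)/L}\le z$. Therefore

$$\sum_jx^{1-j}E\ell_j\le2\sum_jv_jq^{j-1}+\sum_j\frac z{(j-1)!}\le\frac1q+ez .$$

Apply Proposition V.1 with

$$c=2,\qquad x_j=2\ell_jx^{1-j}\quad(j<L),\qquad x_L=x+2\ell_Lx^{1-L}.$$

Condition (5) holds because $x_L\ge x$. Up to an arbitrarily small error, the expected total storage is at most

$$M'\,\frac{(2e+2)/q+(2e+1)z}{1-e^{-2}}<M'(9/q+8z).$$

This proves (12).

Summing (12) over the classes, and using $1/q<2/q_f(G_m)$ and (9), gives (10). Every placement used allots the same capacity to all caches. Finally, (11) follows from Proposition IV.1, the bound (10), the inequality $q_f<1$, and (2). ∎

Some assumption on how the audiences lie relative to one another is needed. If all videos have the same audience, consisting of $r$ disjoint $L$-sets, then each of those sets must hold the whole catalog. The cost per video is $r$, although $1/q_f$ is at most $(2r)^{1/L}$.

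### C. Uniform Connections

For the topology of [1], the factor $\log L$ disappears. Define

$$\kappa_L=\max_{c\ge1}\frac{1-e^{-c}}{c^{1/L}},\qquad \beta=\frac{n}{\big(n(n-1)\cdots(n-L+1)\big)^{1/L}},$$

$$\gamma=\frac{\beta\,(4L)^{1/L}+((L-1)!)^{-1/L}}{\kappa_L},\qquad \sigma_m=\min\{r_m^{1/L},\,n/L\}.$$

**Proposition V.3.** *Under uniform connections with $M\ge M_0$,*

$$\kappa_L\sum_m\frac1{r_m^{-1/L}+L/n}\le E\,S_{\rm joint}\le\gamma\sum_m\sigma_m. \tag{13}$$

*In particular,*

$$0.3\sum_m\sigma_m\le E\,S_{\rm joint}\le9\sum_m\sigma_m .$$

*Along any sequence of such systems with $L\to\infty$ and $\max_mr_m^{1/L}=o(n/L)$,*

$$E\,S_{\rm joint}=(1+o(1))\sum_mr_m^{1/L}. \tag{14}$$

**Proof.** Let $c\ge1$ attain $\kappa_L$.

For the lower bound, use (3) with fixed-size sampling. For a video with $r$ viewers, put $s=\lceil n(c/r)^{1/L}\rceil+L-1$. Then

$$s/n\le c^{1/L}\,(r^{-1/L}+L/n).$$

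If $s\le n$, sample $s$ caches. Each viewer's connections lie in the sample with probability at least $((s-L+1)/n)^L\ge c/r$, independently of the other viewers. Averaged over the topology, this video's term in (3) is at least $(1-e^{-c})n/s$. If $s>n$, sample all the caches. The term is then one, which again exceeds $(1-e^{-c})n/s$. This proves the left side of (13).

For the upper bound, store each video with $r_m>(n/L)^L$ separately, with a fraction $1/L$ in every cache. This costs $n/L=\sigma_m\le\gamma\sigma_m$. Group the remaining videos into classes $\rho\le r_m<2\rho$, where $\rho$ is a power of two. There are at most $1+L\log_2n\le3t$ classes.

Let $g_m$ be the indicator of $G_m$, so that $\ell_j=0$ for $j<L$. In the class $\rho$, a given $L$-set belongs to $G_m$ with probability at most $2\rho/\binom nL$. By (7),

$$E\ell_L\le4L\rho\,\beta^L+\frac{z^L}{(L-1)!}.$$

Apply Proposition V.1 with $x_L=(c\ell_L)^{1/L}$ and all other $x_j=0$. Up to an arbitrarily small error, the class costs $M'\ell_L^{1/L}/\kappa_L$. The function $y\mapsto y^{1/L}$ is concave and subadditive, so the expectation of this cost is at most

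$$\frac{M'}{\kappa_L}\Big(\beta\,(4L\rho)^{1/L}+\frac{z}{((L-1)!)^{1/L}}\Big).$$

By (9), $\sum M'z\le M\le\sum_m\sigma_m$. Summing over the classes proves the right side of (13).

For the constants, $\kappa_L\ge1-1/e>0.632$ and $(r_m^{-1/L}+L/n)^{-1}\ge\sigma_m/2$. By (8),

$$\beta\,(4L)^{1/L}\le e\,(4L/e)^{1/L}\le e^{1+4/e^2}<4.68,$$

so $\gamma<5.68/0.632<9$.

For (14), the choice $c=\ln L$ shows that $\kappa_L\to1$. The hypothesis forces $n/L\to\infty$, so $1\le\beta\le n/(n-L)\to1$. Hence $\gamma\to1$, and both sides of (13) are $(1+o(1))\sum_mr_m^{1/L}$. ∎

## VI. Multiple Video Policy Comparisons

Table I illustrates Proposition V.2. In each row, every video has an audience of the stated shape, placed on the caches by an independent uniform relabeling.

For the first row, $A_\alpha$ contains a member of the audience exactly when it contains two of the $k$ caches. For the third row, the probability of this event is $1-(1-\alpha(1-(1-\alpha)^d))^k$. The second row is the case $d=1$. The joint cost thus depends on the shape of the audience as well as on its size.

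**Table I. Expected storage per video for zero server load ($L=2$, $M\ge M_0$)**

| Audience | Viewers | Separate | Joint |
|---|---|---|---|
| All pairs among $k$ caches | $\binom k2$ | $k/2$ | $\Theta(k)$ |
| $k$ disjoint pairs | $k$ | $k$ | $\Theta(\sqrt k)$ |
| $k$ disjoint stars with $d$ leaves each | $kd$ | $k$ | $\Theta(\min\{k,\sqrt{kd}\})$ |

We now determine the largest possible gap between the two methods. The upper bound needs no randomness or large catalog, and it also covers partial service.

**Proposition VI.1.** *Suppose every peer has exactly $L$ connections. For every joint placement with total storage $S$, there is a separate placement with total storage at most $2(n/L)^{1-1/L}S$ under which every peer receives at least as much.*

**Proof.** Fix a video $m$. Let $C_m$ be the minimum of $\sum_hW_{hm}$ subject to $W_{hm}\ge0$ and $\sum_{h\in N_u}W_{hm}\ge y_u$ for all $u\in U_m$. Since $y_u\le1$, an optimal solution has $W_{hm}\le1$.

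By linear programming duality, $C_m=\sum_{u\in U_m}w_uy_u$ for some weights $w_u\ge0$ whose sum at each cache is at most one. In particular, $\sum_uw_u\le n/L$. Discard the peers of weight zero.

Put $\alpha=(L/n)^{1/L}$, let $A=A_\alpha$ be sampled independently, and let $D=\sum_vw_v\mathbf 1\{N_v\subseteq A\}$. By convexity in $i$, we have $\alpha^{L-i}\le\alpha^L+i/L$ for $0\le i\le L$. Hence

$$E[D\mid N_u\subseteq A]=\sum_vw_v\,\alpha^{L-|N_u\cap N_v|}\le\frac nL\,\alpha^L+\frac1L\sum_{h\in N_u}\ \sum_{v:\,h\in N_v}w_v\le2 .$$

The information $I(X_m;Y_A)$ is at least $y_u$ for every $u$ with $N_u\subseteq A$. It is therefore at least the $w$-weighted average of these values. Jensen's inequality now gives

$$E\,I(X_m;Y_A)\ge\sum_uw_uy_u\,\alpha^L\,E[1/D\mid N_u\subseteq A]\ge\tfrac12\alpha^LC_m .$$

By (3), $S\ge\frac12\alpha^{L-1}\sum_mC_m$, which is the claim. ∎

**Proposition VI.2.** *Under uniform connections with $M\ge M_0$ and $r_m=n$ for all $m$,*

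$$E\,S_{\rm sep}\ge\frac{Mn}{3L}\ge\frac1{39}\Big(\frac nL\Big)^{1-1/L}E\,S_{\rm joint}.$$

*Consequently, the supremum of $S_{\rm sep}/S_{\rm joint}$, over all systems with $n$ caches and exactly $L$ connections per peer, lies between $\frac1{39}(n/L)^{1-1/L}$ and $2(n/L)^{1-1/L}$.*

**Proof.** Fix a video. Let $d_h$ be the number of its viewers connected to cache $h$, and put $\Delta_u=\max_{h\in N_u}d_h$. The weights $1/\Delta_u$ sum to at most one at every cache. By weak duality, $\tau^*(G_m)\ge\sum_{u\in U_m}1/\Delta_u$.

Given $N_u$, each $d_h-1$ with $h\in N_u$ is binomial with mean at most $L$. By (7),

$$E\Delta_u\le1+2L+\ln L\le3L .$$

Jensen's inequality then gives $E\,\tau^*(G_m)\ge n/(3L)$.

By Proposition V.3 and $L^{1/L}\le3^{1/3}$,

$$E\,S_{\rm joint}\le9Mn^{1/L}\le13M(n/L)^{1/L}.$$

This proves the displayed inequalities. Some realization has a ratio at least as large as the ratio of the expectations. The upper bound on the supremum is Proposition VI.1. ∎

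For example, let $n\to\infty$ with $L=\lceil\ln^2n\rceil$, $r_m=n$ and $M\ge M_0$. In expectation, separate placement needs at least $n/(3L)$ copies of the catalog. By (14), joint placement needs $1+o(1)$ copies.

## VII. Conclusion and Future Work

For large catalogs under symmetric demand, a single video analysis survives coding across videos. The covering program over single caches is replaced by Talagrand's program over groups of caches. Within a factor $O(\log L)$, the cost of a video is the reciprocal of the threshold of its audience. For uniform connections the bounds agree within an absolute constant, and they agree asymptotically in the regime of (14).

These results describe limits rather than a practical policy. Algorithm 1 divides each video into a very large number of symbols, and a peer may download $L$ streams. The catalog of 2000 videos simulated in [1] is far below $M_0$, and no gain is claimed for that example.

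Three questions remain open. The first is where the true cost lies between $1/p_c$ and $1/q_f$ when these differ by a factor of order $\log L$. The second is whether the threshold formula holds for catalogs much smaller than $n^L$. The third is how much of the gain is possible with short codes.

## References

[1] J. Y. Yang and B. Hajek, "Single video performance analysis for video-on-demand systems," arXiv:1307.0849, 2013.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless video content delivery through distributed caching helpers," arXiv:1109.4179.

[3] M. Naor and R. M. Roth, "Optimal file sharing in distributed networks," *SIAM J. Comput.*, vol. 24, 1995.

[4] S. Sahraei and M. Gastpar, "GDSP: A graphical perspective on the distributed storage systems," arXiv:1702.04525, 2017.

[5] Z. Li and H. Sun, "On extremal rates of storage over graphs," arXiv:2210.06363, 2022.

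[6] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

[7] J. R. Roche, R. W. Yeung, and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[8] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[9] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] E. S. Golod and I. R. Shafarevich, "On the class field tower," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 28, 1964.

[12] M. Talagrand, "Are many small sets explicitly small?" in *Proc. STOC*, 2010.

[13] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, vol. 194, 2021; arXiv:1910.13433.

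[14] N. Jacobson, *Lie Algebras*. Interscience, 1962.
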